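# Under-Relaxation Removes the Upper Stepsize Bound in Inertial Projection Methods for Strongly Monotone Quasi-Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the relaxed inertial projection method for quasi-variational inequalities in real Hilbert spaces. The operator is $\mu$-strongly monotone and $L$-Lipschitz continuous, with $\mu<L$, and the projection onto the feasible set depends on the point with Lipschitz constant $\lambda<\mu/L$. We prove that every fixed stepsize $\gamma\ge\mu/L^2$, however large, is admissible once its product with the relaxation parameter is small enough. Without inertia, the critical constant relaxation is asymptotic to $2\mu/(L^2\gamma)$ as $\gamma\to\infty$, just as for unconstrained equations. For $\lambda\ge\mu/(2L)$ and small constant relaxation, we find the exact worst-case rate without inertia, and its leading term with constant inertia. When $L/\mu$ is large and $\lambda L/\mu>0$ is fixed, long relaxed steps have a better worst-case rate than the best unrelaxed step. In contrast, switching between two stepsizes can prevent convergence for every choice of relaxations.

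**Keywords** Quasi-variational inequalities · under-relaxation · inertial extrapolation · worst-case rate · Hilbert spaces

**Mathematics Subject Classification** 47J20 · 47J25 · 65K15 · 90C33

## 1 Introduction

A *Quasi-Variational Inequality* (QVI) is a *Variational Inequality* (VI) whose feasible set depends on the unknown. We consider the standard setting, in which the operator is $\mu$-strongly monotone and $L$-Lipschitz continuous, and the projection onto the feasible set varies with Lipschitz constant $\lambda$. Noor and Oettli [1] proved unique solvability for $\lambda<1-\sqrt{1-\mu^2/L^2}$. Nesterov and Scrimali [2] reached $\lambda<\mu/L$, with a two-level method that approximately solves a VI at each outer step. Wachsmuth [3] showed that unique solvability can fail at $\lambda=\mu/L$.

Methods with a single projection per iteration are studied in [4–7], with the stepsize $\gamma$ confined to a bounded interval. In particular, Shehu, Gibali and Sagratella [6] combine the projection step with relaxation parameters $\alpha_k$ and inertial parameters $\theta_k$. They prove convergence under the Noor–Oettli condition and
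$$\Big|\gamma-\frac{\mu}{L^2}\Big|<\frac{\sqrt{\mu^2-L^2\lambda(2-\lambda)}}{L^2}.\tag{1}$$
This condition makes the unrelaxed step a contraction, and it does not improve when $\alpha_k$ decreases. The general theory of inertial Krasnoselskii–Mann iterations [8] likewise starts from a quasi-nonexpansive map.

The experiments in [6] suggest that more is true. They use $\gamma=0.5$ for all 24 test instances. Without inertia, the method solves 5 instances with $\alpha=1$, 20 with $\alpha=0.2$, and all 24 with $\alpha=0.05$. This raises the question studied here: *can under-relaxation compensate for an arbitrarily large stepsize, and how much of it is needed?*

For a fixed feasible set there are related results. Fukushima [9] showed that, for smooth strongly monotone VIs and every $\gamma$, the projection direction decreases a regularized gap function, and he used it with a line search. The formal limit $\gamma=\infty$ is the Frank–Wolfe method. Its convergence with vanishing steps was recently proved by Hough [10] on compact sets in finite dimension; see Harks [11] for polytopes. These works do not cover a feasible set that moves with the iterate.

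Our results hold in the range $\lambda<\mu/L$. They need no differentiability, boundedness or moving-set structure.

1. The method converges for every fixed $\gamma\ge\mu/L^2$ if $\sum\alpha_k=\infty$ and the products $\alpha_k\gamma$ are suitably bounded. This holds for the safeguarded inertia of [6] and for all $0\le\theta_k\le\theta<1$ (Theorems 3.1 and 3.3).
2. Without inertia, the critical constant relaxation $\alpha_*(\gamma)$ satisfies $\gamma\alpha_*(\gamma)=2\mu/L^2-O(\gamma^{-2})$. The leading term does not depend on $\lambda$ (Theorem 3.4).
3. For $\lambda\ge\mu/(2L)$, $\gamma\ge\mu/L^2$ and small constant $\alpha$, the worst-case factor without inertia is exactly $1-\alpha\sigma_*$, with $\sigma_*$ given by a scalar equation. With constant inertia it is $1-\alpha\sigma_*/(1-\theta)+o(\alpha)$ (Theorems 3.2 and 3.3).
4. For fixed $\lambda L/\mu>0$ and large $L/\mu$, a stepsize far outside (1), suitably relaxed, beats the optimally tuned unrelaxed projection method in the worst case (Theorem 3.5).

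For large $\gamma$, the distance to the solution can increase however small $\alpha$ is. We therefore compare each iterate with earlier ones. Our treatment of the normal vectors follows the multiplier idea of Zames and Falb [12], applied to optimization algorithms in [13]. We combine it with a variance inequality for the operator, which need not be a gradient.

Section 2 collects the basic tools, and Section 3 contains the convergence analysis. Section 4 gives the examples behind the lower bounds and shows that variable stepsizes can fail. Section 5 concludes.

## 2 Preliminaries

Let $\mathcal H$ be a real Hilbert space, let $\mathcal F:\mathcal H\to\mathcal H$, and let $K:\mathcal H\rightrightarrows\mathcal H$ have nonempty, closed and convex values. The QVI asks for $x^*\in K(x^*)$ such that
$$\langle\mathcal F(x^*),v-x^*\rangle\ge0\quad\text{for all }v\in K(x^*).\tag{2}$$
We write $P_C$ for the metric projection onto $C$ and $N_C(v)$ for the normal cone to $C$ at $v$.

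**Definition 2.1** Let $0<\mu<L$ and $0\le\lambda<\mu/L$. Problem (2) belongs to the class $\mathcal Q(\mu,L,\lambda)$ if, for all $x,y,z\in\mathcal H$,
$$\langle\mathcal F(x)-\mathcal F(y),x-y\rangle\ge\mu\|x-y\|^2,\qquad\|\mathcal F(x)-\mathcal F(y)\|\le L\|x-y\|,$$
$$\|P_{K(x)}(z)-P_{K(y)}(z)\|\le\lambda\|x-y\|.\tag{3}$$

All problems below belong to this class. We put
$$\delta:=\frac\mu L,\qquad\nu:=\sqrt{L^2-\mu^2},\qquad q(h):=\sqrt{1-2\mu h+L^2h^2},\qquad\gamma_\pm:=\frac{\mu\pm\sqrt{\mu^2-\lambda^2L^2}}{L^2}.$$
For $h>0$, the map $I-h\mathcal F$ is $q(h)$-Lipschitz continuous. Moreover, $q(h)^2+\lambda^2<1$ exactly when $\gamma_-<h<\gamma_+$. We also use
$$2\langle g-u,u-m\rangle=\|g\|^2+\|m\|^2-\|u\|^2-\|g+m-u\|^2\le\|g\|^2+\|m\|^2-\|u\|^2.\tag{4}$$

**Lemma 2.1** *Let $v\in K(y)$ and $n\in N_{K(y)}(v)$. For every $x$ there is $w\in K(x)$ with $n\in N_{K(x)}(w)$ and $\|v-w\|\le\lambda\|x-y\|$.*

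*Proof* For $j\ge1$ we have $v=P_{K(y)}(v+jn)$. By (3), the points $w^j:=P_{K(x)}(v+jn)$ satisfy $\|v-w^j\|\le\lambda\|x-y\|$. They also satisfy
$$\langle n+(v-w^j)/j,\;c-w^j\rangle\le0\quad\text{for all }c\in K(x).$$
Any weak cluster point of $\{w^j\}$ has the required properties. □

For a stepsize $\gamma>0$, define
$$T(y):=P_{K(y)}(y-\gamma\mathcal F(y)),\qquad r(y):=T(y)-y.$$
The solutions of (2) are the fixed points of $T$. The next lemma recovers the existence result of [2].

**Lemma 2.2** *The map $T$ is $\sqrt{q(\gamma)^2+\lambda^2}$-Lipschitz continuous, and (2) has a unique solution.*

*Proof* Put $u:=T(y)-T(x)$ and $g:=(I-\gamma\mathcal F)(y)-(I-\gamma\mathcal F)(x)$. Apply Lemma 2.1 to $v=T(y)$ and $n=y-\gamma\mathcal F(y)-v$, and put $m:=v-w$. Monotonicity of $N_{K(x)}$ gives $\langle g-u,u-m\rangle\ge0$. By (4), $\|u\|^2\le\|g\|^2+\|m\|^2$, which is the first claim. For $\gamma=\mu/L^2$, the map $T$ is therefore a contraction. □

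In all remaining proofs we translate the problem so that $x^*=0$. We set
$$f(y):=\mathcal F(y)-\mathcal F(0),\qquad n(y):=-\gamma f(y)-r(y),\qquad\Phi(n):=\sup_{c\in K(0)}\langle n-\gamma\mathcal F(0),c\rangle.$$
The function $\Phi$ is convex, takes values in $[0,\infty]$, and satisfies $\Phi(0)=0$.

**Lemma 2.3** *For every $y$, the value $\Phi(n(y))$ is finite. Moreover, there is $w(y)$ with $\|T(y)-w(y)\|\le\lambda\|y\|$ such that*
$$\Phi(n(y))-b\,\Phi(n')\le\langle n(y)-bn',w(y)\rangle\tag{5}$$
*whenever $b\in[0,1]$ and $\Phi(n')<\infty$.*

*Proof* The vector $n(y)-\gamma\mathcal F(0)$ is normal to $K(y)$ at $T(y)$. By Lemma 2.1, it is normal to $K(0)$ at some $w$ with $\|T(y)-w\|\le\lambda\|y\|$. Hence $\Phi(n(y))=\langle n(y)-\gamma\mathcal F(0),w\rangle$. Now use $\Phi(n')\ge\langle n'-\gamma\mathcal F(0),w\rangle$ and $\langle\mathcal F(0),w\rangle\ge0$. □

## 3 The Inertial Method with Long Steps

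The following method is Algorithm 3.1 of [6].

**Algorithm 3.1**

**Initialization:** Fix $\gamma>0$ and choose $x^0,x^1\in\mathcal H$.

**Iterative step:** For $k\ge1$, with $\alpha_k\in\,]0,1]$ and $\theta_k\ge0$, set
$$y^k=x^k+\theta_k(x^k-x^{k-1}),\qquad x^{k+1}=(1-\alpha_k)y^k+\alpha_kT(y^k).$$

For constant parameters, the *worst-case factor* $\rho(\alpha,\gamma,\theta)$ is the supremum of $\limsup_k\|x^k-x^*\|^{1/k}$ over all problems in $\mathcal Q(\mu,L,\lambda)$ and all starting points.

We first analyze the recursion
$$z^{k+1}=z^k+\tau_kr^k,\qquad r^k:=r(z^k+d^k),\qquad k\ge1,\tag{6}$$
with $\tau_k\in\,]0,1]$ and arbitrary perturbations $d^k$. For $\sigma\in\,]0,\frac12]$ and a sequence $\{a^k\}$, put
$$\omega_k:=\prod_{j<k}(1-\sigma\tau_j)^{-1},\qquad|a|_N^2:=\sum_{k=1}^N\tau_k\omega_{k+1}^2\|a^k\|^2,\qquad\chi^2:=\sup_{j,k}\frac{1-\sigma\tau_j}{1-\sigma\tau_k}.$$
Then $\chi^2\le1/(1-\sigma)$, and $\chi=1$ if $\tau_k$ is constant.

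**Lemma 3.1** *Let $B\ge1$ satisfy $B\tau_k\le1$ for all $k$. Suppose that, for some $\kappa\in\,]0,1[$,*
$$\chi^2\left[\frac{B^2q(\gamma/B)^2}{(B-\sigma)^2}+\frac{\lambda^2}{(1-\sigma)^2}\right]\le\kappa^2.\tag{7}$$
*Then (6) satisfies, for every $N$,*
$$\max\{\omega_{N+1}\|z^{N+1}-x^*\|,\;|r|_N\}\le\frac{40B}{1-\kappa}\big(\|z^1-x^*\|+|d|_N\big).\tag{8}$$

*Proof* Put $h:=\gamma/B$, $q:=q(h)$, $t_k:=B\tau_k$, and
$$u^k:=z^k+r^k,\qquad g^k:=z^k-hf(z^k).$$
By (7), $q<1$, so $hL<2$. For any sequence $\{a^k\}$, define
$$\bar a^1:=0,\qquad\bar a^{k+1}:=(1-t_k)\bar a^k+t_ka^k,\qquad\hat a^k:=Ba^k-(B-1)\bar a^k.$$
Direct substitution gives $\hat z^1=Bz^1$ and
$$z^{k+1}=(1-\tau_k)z^k+\tau_ku^k,\qquad\hat z^{k+1}=(1-t_k)\hat z^k+t_ku^k.\tag{9}$$

*Step 1: two summation rules.* Since $\sigma\le\frac12$, we have $(1-\tau_k)\omega_{k+1}^2\le\omega_k^2$. Telescoping shows that, for real sequences,
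$$E_1=0,\quad0\le E_{k+1}\le(1-\tau_k)E_k+\tau_k\eta_k\ \ (k\ge1)\quad\Longrightarrow\quad\sum_{k=1}^N\tau_k\omega_{k+1}^2\eta_k\ge0.\tag{10}$$

Next, let $a^{k+1}=(1-c\tau_k)a^k+c\tau_kv^k$ with $c\in\{1,B\}$. Then $a^{k+1}/(1-\sigma\tau_k)$ is a convex combination of $a^k$ and $cv^k/(c-\sigma)$. The weight of the latter is $(c-\sigma)\tau_k/(1-\sigma\tau_k)$. Using convexity of $\|\cdot\|^2$, multiplying by $\omega_k^2$ and summing, we get
$$\omega_{N+1}^2\|a^{N+1}\|^2+(c-\sigma)\sum_{k=1}^N\tau_k\omega_k\omega_{k+1}\|a^k\|^2\le\|a^1\|^2+\frac{c^2}{c-\sigma}\sum_{k=1}^N\tau_k\omega_k\omega_{k+1}\|v^k\|^2.\tag{11}$$
Since $\omega_k=(1-\sigma\tau_k)\omega_{k+1}$, it follows that
$$|a|_N\le2\|a^1\|+\frac{\chi c}{c-\sigma}|v|_N\le2\|a^1\|+3|v|_N.\tag{12}$$

*Step 2: the operator.* We claim that
$$|\hat g|_N\le q|\hat z|_N.\tag{13}$$
Consider the quadratic form $Q(z,g):=q^2\|z\|^2-\|g\|^2$. Put $\xi^0:=(0,0)$ and $\xi^k:=(z^k,g^k)$ for $k\ge1$. Lipschitz continuity of $I-hf$ gives $Q(\xi^i-\xi^j)\ge0$ for all $i,j\ge0$.

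Write $\bar\xi^k=\sum_{j=0}^{k-1}\pi_{kj}\xi^j$ for the convex combination generated by the recursion, starting from $\pi_{10}=1$. Define
$$M_k:=\sum_j\pi_{kj}Q(\xi^j),\qquad V_k:=M_k-Q(\bar\xi^k),\qquad D_k:=Q(\xi^k-\bar\xi^k).$$
Then $M_k\ge0$, and
$$V_k=\tfrac12\sum_{i,j}\pi_{ki}\pi_{kj}Q(\xi^i-\xi^j)\ge0,\qquad V_k+D_k=\sum_j\pi_{kj}Q(\xi^k-\xi^j)\ge0.$$
In particular, $V_k+t_kD_k\ge0$. For every real $s$,
$$Q(s\xi^k+(1-s)\bar\xi^k)=sQ(\xi^k)+(1-s)Q(\bar\xi^k)-s(1-s)D_k.$$
We have $M_{k+1}=(1-t_k)M_k+t_kQ(\xi^k)$. Taking $s=t_k$ and then $s=B$ therefore yields
$$V_{k+1}=(1-t_k)(V_k+t_kD_k)\le V_k+t_kD_k,$$
$$\tau_kQ(\hat\xi^k)=M_{k+1}-(1-\tau_k)M_k+(B-1)(\tau_kV_k+t_kD_k).$$
Thus (10) applies with $E_k=M_k+(B-1)V_k$ and $\eta_k=Q(\hat\xi^k)$. This proves (13).

*Step 3: the feasible sets.* Put $n^k:=n(z^k+d^k)$, $w^k:=w(z^k+d^k)$ and $m^k:=u^k-w^k$. Since $T(z^k+d^k)=u^k+d^k$, Lemma 2.3 gives
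$$\|m^k\|\le\lambda\|z^k\|+2\|d^k\|.$$
By convexity, $\Phi(\bar n^k)$ is finite. Convexity and (5), with $b=1-1/B$, give
$$\Phi(\bar n^{k+1})\le(1-t_k)\Phi(\bar n^k)+t_k\Phi(n^k)\le(1-\tau_k)\Phi(\bar n^k)+\tau_k\langle\hat n^k,w^k\rangle.\tag{14}$$

To compute $\hat n^k$, write $n^k/B=g^k+e^k-a^k$, where
$$e^k:=h\big(f(z^k)-f(z^k+d^k)\big),\qquad a^k:=z^k+r^k/B.$$
Since $z^{k+1}=(1-t_k)z^k+t_ka^k$, we have $\bar a^k=z^k-\Pi_kz^1$, with $\Pi_k:=\prod_{j<k}(1-t_j)$. Consequently,
$$\hat n^k/B=\hat g^k+\varepsilon^k-u^k,\qquad\varepsilon^k:=\hat e^k-(B-1)\Pi_kz^1.$$
Apply (10) to (14), and bound each inner product by (4). We obtain
$$|u|_N^2\le|\hat g+\varepsilon|_N^2+|m|_N^2.\tag{15}$$

*Step 4: conclusion.* We have $\|e^k\|\le2\|d^k\|$. Applying (12) to $\bar e^k$ and to $\Pi_kz^1$ gives $|\varepsilon|_N\le8B|d|_N+2B\|z^1\|$. By (9), (12) and (13),
$$|\hat g|_N\le\frac{\chi Bq}{B-\sigma}|u|_N+2B\|z^1\|,\qquad|m|_N\le\frac{\chi\lambda}{1-\sigma}|u|_N+2\|z^1\|+2|d|_N.$$
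Now (7), (15) and the triangle inequality in $\mathbb R^2$ give
$$(1-\kappa)|u|_N\le6B\|z^1\|+10B|d|_N.$$
Finally, (12) gives $|r|_N\le|u|_N+|z|_N\le4|u|_N+2\|z^1\|$, and (11) gives $\omega_{N+1}\|z^{N+1}\|\le\|z^1\|+\sqrt2\,|u|_N$. These bounds imply (8). □

Our first theorem replaces the upper bound on $\gamma$ by one on $\alpha_k\gamma$.

**Theorem 3.1** *Consider a problem in $\mathcal Q(\mu,L,\lambda)$. Let $\{x^k\}$ be generated by Algorithm 3.1 with $\gamma>\gamma_-$, and suppose that*
$$\limsup_{k\to\infty}\alpha_k\gamma<\gamma_+,\qquad\sum_k\alpha_k=\infty,\qquad\sum_k\theta_k\|x^k-x^{k-1}\|<\infty.$$
*Then $x^k\to x^*$ strongly. Moreover, $\rho(\alpha,\gamma,0)<1$ whenever $\gamma>\gamma_-$ and $\alpha\gamma<\gamma_+$.*

*Proof* After discarding finitely many indices, we can choose $h\in\,]\gamma_-,\gamma_+[$ with $\alpha_k\gamma\le h\le\gamma$ for all $k$. Put $B:=\gamma/h$, and choose $\sigma\in\,]0,\frac12]$ so small that
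$$\kappa^2:=\frac{q(h)^2+\lambda^2}{(1-\sigma)^3}<1.\tag{16}$$
Then (7) holds for every tail of the sequence $\tau_k=\alpha_k$. By Lemma 3.1, the iteration $z^{k+1}=z^k+\alpha_kr(z^k)$, started at any index $i$, satisfies
$$\|z^j\|\le C\exp\Big(-\sigma\sum_{k=i}^{j-1}\alpha_k\Big)\|z^i\|,\qquad C:=\frac{40B}{1-\kappa}.\tag{17}$$
This proves the last assertion.

Choose $S>0$ with $Ce^{-\sigma S}\le\frac12$. Split the indices into consecutive blocks $[i_l,i_{l+1}[$, on each of which the sum of the $\alpha_k$ lies in $[S,S+1]$. By Lemma 2.2, $r$ has a finite Lipschitz constant $M$. Start the iteration in (17) from $z^{i_l}=x^{i_l}$. For $i_l\le j\le i_{l+1}$, induction gives
$$\|x^j-z^j\|\le\eta_l:=e^{M(S+1)}\sum_{k=i_l}^{i_{l+1}-1}\theta_k\|x^k-x^{k-1}\|.$$
Hence $\|x^{i_{l+1}}\|\le\frac12\|x^{i_l}\|+\eta_l$, and $\|x^j\|\le C\|x^{i_l}\|+\eta_l$ within the block. Since $\eta_l\to0$, the result follows. □

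**Remark 3.1** The interval (1) is contained in $]\gamma_-,\gamma_+[$, and the inertial rule in [6, Theorem 3.1] enforces our summability condition. Thus Theorem 3.1 contains that result. If $\alpha_k\to0$, it imposes no upper bound on $\gamma$ at all.

We turn to the exact rate. For $\lambda>0$ and $\gamma>0$, let $\sigma_*=\sigma_*(\gamma)$ be the solution of
$$(\gamma\mu-\sigma)\sqrt{(1-\sigma)^2-\lambda^2}=\gamma\nu\lambda,\qquad\sigma<\min\{\gamma\mu,1-\lambda\}.\tag{18}$$
The left side decreases strictly to zero on this interval and exceeds the right side at $\sigma=0$. Hence $\sigma_*$ is unique and positive. Dividing (18) by $\gamma$ shows that $\sigma_*$ increases with $\gamma$. Rearranging (18) gives
$$\frac{\lambda^2}{(1-\sigma_*)^2}=\frac{(\gamma\mu-\sigma_*)^2}{(\gamma\mu-\sigma_*)^2+\gamma^2\nu^2}.\tag{19}$$
The right side is less than $\delta^2$, so $\sigma_*<1-\lambda L/\mu$. We put
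$$B_*:=\gamma\mu+\frac{\gamma^2\nu^2}{\gamma\mu-\sigma_*}.$$

**Theorem 3.2** *Let $0<\lambda<\mu/L$, $\gamma\ge\mu/L^2$ and $0<\alpha\le1/B_*$. Then*
$$1-\alpha\sigma_*\le\rho(\alpha,\gamma,0)\le1-\alpha\min\{\sigma_*,\tfrac12\}.$$
*In particular, $\rho(\alpha,\gamma,0)=1-\alpha\sigma_*$ if $\sigma_*\le\frac12$, which always holds when $\lambda\ge\mu/(2L)$.*

*Proof* We have $B_*>\gamma L^2/\mu\ge1$ and
$$\frac{B_*^2\,q(\gamma/B_*)^2}{(B_*-\sigma_*)^2}=\frac{(B_*-\gamma\mu)^2+\gamma^2\nu^2}{(B_*-\sigma_*)^2}=\frac{\gamma^2\nu^2}{(\gamma\mu-\sigma_*)^2+\gamma^2\nu^2}.$$
By (19), the bracket in (7) equals $1$ at $(B,\sigma)=(B_*,\sigma_*)$. It is therefore less than $1$ for $B=B_*$ and $0<\sigma<\min\{\sigma_*,\frac12\}$. For each such $\sigma$, Lemma 3.1 with $\chi=1$ gives $\|x^k\|=O((1-\alpha\sigma)^k)$. The lower bound is Example 4.2. □

Next, we drop the safeguard on the inertial term.

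**Theorem 3.3** *Consider the class $\mathcal Q(\mu,L,\lambda)$, and let $\gamma\ge\mu/L^2$ and $\theta\in[0,1[$.*

1. *There are $c,\sigma>0$, depending only on $\mu,L,\lambda$, with the following property. If $0\le\theta_k\le\theta$ and $\alpha_k\gamma\le c(1-\theta)^3$ for all $k$, then*
$$\|x^k-x^*\|=O\Big(\exp\Big(-\sigma\sum_{j<k}\alpha_j\Big)\Big).$$
2. *If $\lambda>0$ and $\sigma_*\le\frac12$, then, as $\alpha\to0$,*
$$\rho(\alpha,\gamma,\theta)=1-\frac{\alpha\sigma_*}{1-\theta}+o(\alpha).$$

*Proof* We use a change of variables familiar from the heavy-ball method [14]. Put
$$c_k:=\theta_k+\theta_k\theta_{k+1}+\theta_k\theta_{k+1}\theta_{k+2}+\cdots,\qquad z^k:=x^k+c_k(x^k-x^{k-1}).$$
Since $c_k=\theta_k(1+c_{k+1})$, recursion (6) holds with $\tau_k=(1+c_{k+1})\alpha_k$ and $d^k=y^k-z^k$. With $p_k:=\|x^k-x^{k-1}\|$ and $\bar\tau:=\sup_k\alpha_k/(1-\theta)$, we have
$$\alpha_k\le\tau_k\le\bar\tau,\qquad\|d^k\|\le\frac{p_k}{1-\theta},\qquad p_{k+1}\le\theta p_k+\tau_k\|r^k\|.$$

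Suppose that $B,\sigma,\kappa$ satisfy (7) and
$$160B\bar\tau\le(1-\kappa)(1-\theta)^2.\tag{20}$$
Then $B\tau_k\le1$ and $\frac{1+\theta}2\omega_{k+1}\le\omega_k$. Put $S_N:=(\sum_{k\le N}\omega_{k+1}^2p_k^2)^{1/2}$. The recursion for $p_k$ and Minkowski's inequality give
$$\tfrac{1+\theta}2S_N\le p_1+\theta S_N+\sqrt{\bar\tau}\,|r|_N.$$
Therefore
$$|d|_N\le\frac{\sqrt{\bar\tau}}{1-\theta}S_N\le\frac2{(1-\theta)^2}\big(p_1+\bar\tau|r|_N\big).$$
Insert this in (8). By (20), the coefficient of $|r|_N$ on the right is at most $\frac12$. Hence $|r|_N$, $S_N$ and $\omega_{N+1}\|z^{N+1}\|$ are bounded in $N$, and so
$$\|x^k\|=O(\omega_k^{-1}).\tag{21}$$

For the first assertion, take $h=\mu/L^2$, $B=\gamma/h$, and $\sigma,\kappa$ as in (16). Then (20) holds with $c:=(1-\kappa)\mu/(160L^2)$.

For the second, $\tau_k=\alpha/(1-\theta)$ is constant. Take $B=B_*$ and any $\sigma\in\,]0,\sigma_*[$. As in Theorem 3.2, (7) holds with $\kappa$ independent of $\alpha$. For small $\alpha$, (21) gives $\rho\le1-\alpha\sigma/(1-\theta)$. Example 4.2 gives the matching lower bound. □

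**Remark 3.2** In the second assertion, the number of iterations is asymptotically proportional to $(1-\theta)/\alpha$. For the instance OutZ40-1 with $\alpha=0.05$, Table 1 of [6] reports 1854, 1389, 919 and 438 iterations for $\theta=0$, $0.25$, $0.5$ and $0.75$. These counts follow the same scaling closely, although we do not claim that this instance satisfies our hypotheses.

For constant relaxation, the product $\alpha\gamma$ can exceed $\gamma_+$. To show this, we compare consecutive iterates.

**Lemma 3.2** *Let $\alpha\in\,]0,1[$, $b:=1-\alpha$, $h:=\alpha\gamma$ and $q:=q(h)$. Let $R\ge1$ and $\max\{b,q^2\}<\varrho<1$, and put*
$$A:=(\varrho-b)\big(\varrho-1+2h\mu-h^2L^2/R\big)-\varrho R\alpha\lambda^2.$$
*If*
$$b(\varrho-q^2)A\ge\alpha(\varrho-b)^2(1-1/R)^2h^2L^2,\tag{22}$$
*then $\rho(\alpha,\gamma,0)^2\le\varrho$.*

*Proof* Put $X_k:=\|x^k\|^2$, $\Delta_k:=\|x^{k+1}-x^k\|$, $\Phi_k:=\Phi(n(x^k))$, and
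$$g^k:=x^k-hf(x^k),\qquad v^k:=\alpha n(x^k)=g^k-x^{k+1}.$$
Note that $\alpha T(x^k)=x^{k+1}-bx^k$. For $k\ge2$, Lemma 2.3 and Young's inequality give
$$\begin{aligned}2\alpha^2(\Phi_k-b\Phi_{k-1})&\le2\langle v^k-bv^{k-1},x^{k+1}-bx^k\rangle+2\alpha\lambda\|v^k-bv^{k-1}\|\|x^k\|\\&\le\|g^k-bg^{k-1}\|^2-\|x^{k+1}-bx^k\|^2\\&\quad-(1-1/R)\|v^k-bv^{k-1}\|^2+R\alpha^2\lambda^2X_k.\end{aligned}$$
Expand the three squared differences by the identity
$$\|a-ba'\|^2=b\|a-a'\|^2+\alpha\|a\|^2-\alpha b\|a'\|^2.\tag{23}$$
Use $\|g^k-g^{k-1}\|\le q\Delta_{k-1}$, and discard the term in $\|v^k-v^{k-1}\|^2$. With
$$W_k:=2\alpha\Phi_k+X_{k+1}-\|g^k\|^2+(1-1/R)\|v^k\|^2,$$
we obtain
$$\alpha W_k+b\Delta_k^2\le\alpha bW_{k-1}+bq^2\Delta_{k-1}^2+R\alpha^2\lambda^2X_k.\tag{24}$$

Define $\Psi_k:=\alpha bW_k+bq^2\Delta_k^2+\alpha(\varrho-b)X_{k+1}$. Since $W_k\ge X_{k+1}-q^2X_k$, identity (23) gives
$$\Psi_k\ge\alpha(\varrho-q^2)X_{k+1}+q^2\|x^{k+1}-bx^k\|^2.\tag{25}$$
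By (24),
$$\varrho\Psi_{k-1}-\Psi_k\ge\alpha(\varrho-b)(W_k-X_{k+1}+\varrho X_k)+b(\varrho-q^2)\Delta_k^2-\varrho R\alpha^2\lambda^2X_k.$$
Expanding $\|g^k\|^2$ and using $\|v^k\|^2\ge h^2\|f(x^k)\|^2-2h\Delta_k\|f(x^k)\|$, we find
$$W_k-X_{k+1}\ge(-1+2h\mu-h^2L^2/R)X_k-2(1-1/R)hL\Delta_k\|x^k\|.$$
Consequently,
$$\varrho\Psi_{k-1}-\Psi_k\ge\alpha A\|x^k\|^2-2\alpha(\varrho-b)(1-1/R)hL\Delta_k\|x^k\|+b(\varrho-q^2)\Delta_k^2.$$
By (22), this quadratic form is nonnegative. Thus $\Psi_k\le\varrho\Psi_{k-1}$, and (25) gives $X_k=O(\varrho^k)$. □

Define the *critical relaxation* by
$$\alpha_*(\gamma):=\sup\{a\in[0,1]:\ \rho(\alpha,\gamma,0)<1\text{ for all }\alpha\in\,]0,a[\,\}.$$

**Theorem 3.4** *Consider the class $\mathcal Q(\mu,L,\lambda)$. Let $\alpha\in\,]0,1]$, $\gamma>0$ and $s:=\alpha\gamma L^2/\mu$.*

1. *If $s\ge2$, then $\rho(\alpha,\gamma,0)\ge1$. If $\lambda=0$, the converse also holds.*
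2. *If $1\le s<2$ and $\alpha^2\le4(1-\alpha)(2-s)(\delta^2-\lambda^2)$, then $\rho(\alpha,\gamma,0)<1$.*

*Consequently, for fixed $\mu,L,\lambda$,*
$$\gamma\,\alpha_*(\gamma)=\frac{2\mu}{L^2}-O(\gamma^{-2})\qquad\text{as }\gamma\to\infty.$$

*Proof* The first assertion follows from Example 4.1 and Theorem 3.1, since $\lambda=0$ gives $\gamma_-=0$ and $\gamma_+=2\mu/L^2$.

For the second, take $R=s$ in Lemma 3.2. We have $h\mu=s\delta^2$, $hL=s\delta$ and $1-q^2=s(2-s)\delta^2$. At $\varrho=1$, condition (22) reduces to
$$(1-\alpha)(2-s)(\delta^2-\lambda^2)\ge\alpha^2(1-1/s)^2.$$
This holds strictly, because $(1-1/s)^2<\frac14$. By continuity, (22) holds for some admissible $\varrho<1$.

Finally, let $\gamma$ be large. Theorem 3.1 covers $s\le1$. For $1\le s<2$ we have $\alpha<2\mu/(L^2\gamma)$, so the second assertion covers $s\le2-C\gamma^{-2}$ for a suitable constant $C$. □

Long relaxed steps can also improve the rate.

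**Theorem 3.5** *Fix $c\in\,]0,1[$, and let $\delta=\mu/L\to0$ with $\lambda=c\delta$. Put*
$$s:=\max\{1,2c\},\qquad\alpha:=\delta^{3/2},\qquad\gamma:=\frac{s\mu}{\alpha L^2}.$$
*Then*
$$\frac{1-\rho(\alpha,\gamma,0)}{1-\min_{h>0}\rho(1,h,0)}\longrightarrow\begin{cases}1/(1-c^2),&c\le\frac12,\\[2pt]4c/(1+c),&c\ge\frac12.\end{cases}$$
*The limit exceeds $1$, and it tends to $2$ as $c\to1$.*

*Proof* Fix $p\in\,]0,s(2-s)[$. In Lemma 3.2 take $R=s/c$ and $\varrho=1-p\delta^2$. Then
$$\varrho-q^2=(s(2-s)-p)\delta^2,\qquad\varrho-b=\alpha(1+o(1)),\qquad A=\alpha\delta^2\big(2s(1-c)-p+o(1)\big).$$
Since $s\ge2c$, we have $2s(1-c)\ge s(2-s)>p$. The left side of (22) is thus asymptotic to a positive multiple of $\alpha\delta^4$. The right side is $O(\alpha^3\delta^2)=O(\alpha\delta^5)$. Hence $\rho(\alpha,\gamma,0)^2\le1-p\delta^2$ for small $\delta$.

Example 4.1 gives $\rho(\alpha,\gamma,0)^2\ge1-s(2-s)\delta^2$. Therefore $1-\rho(\alpha,\gamma,0)\sim s(2-s)\delta^2/2$. By Proposition 4.1, the denominator is asymptotic to $(1-c^2)\delta^2/2$. □

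**Remark 3.3** For $c\le\frac12$, the rate just obtained agrees to leading order with $\sqrt{1-\delta^2}$, the best factor of the forward step for unconstrained equations. Theorem 3.5 compares parameter choices within Algorithm 3.1. It makes no optimality claim against other methods, such as that of [2].

## 4 Worst-Case Examples

In all examples the solution is $x^*=0$. In the first two, $\mathcal H=\mathbb R^2$ and $\mathcal F=\mu I+\nu J$, where $J$ is the rotation by a right angle.

**Example 4.1** Let $K(x)\equiv\mathbb R^2$ and $\theta=0$. Then $\|x^{k+1}\|=q(\alpha\gamma)\|x^k\|$. Hence $\rho(\alpha,\gamma,0)\ge q(\alpha\gamma)$, and convergence fails when $\alpha\gamma\ge2\mu/L^2$.

**Example 4.2** Let $\lambda>0$ and $\gamma>0$. Put $e:=(1,0)$, and let $n$ be the unit vector in the direction of $\gamma\mathcal Fe-\sigma_*e=(\gamma\mu-\sigma_*,\gamma\nu)$. The moving line
$$K(x):=\{z:\langle z,n\rangle=\lambda\langle x,e\rangle\}$$
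satisfies (3). By (19), $(1-\sigma_*)e\in K(e)$. Moreover, $e-\gamma\mathcal Fe-(1-\sigma_*)e$ is parallel to $n$. Thus the linear map $T$ satisfies $Te=(1-\sigma_*)e$.

It follows that $x^k=\zeta^ke$ is generated by Algorithm 3.1 whenever $\zeta$ is real and
$$\zeta^2=(1-\alpha\sigma_*)\big((1+\theta)\zeta-\theta\big).$$
For $\theta=0$, one root is $1-\alpha\sigma_*$. For fixed $\theta<1$ and small $\alpha$, the implicit function theorem gives a real root $1-\alpha\sigma_*/(1-\theta)+O(\alpha^2)$.

The next result supplies the benchmark in Theorem 3.5. It also shows that, for $L\ge\sqrt2\mu$, the constant $\gamma_+$ in Theorem 3.1 cannot be increased uniformly in $\gamma$.

**Proposition 4.1** *Let $L\ge\sqrt2\mu$ and $0<\lambda<\mu/L$. For $\alpha=1$, $\theta=0$ and $\gamma=\gamma_+$, Algorithm 3.1 fails to converge on some problem in $\mathcal Q(\mu,L,\lambda)$. Moreover,*
$$\min_{h>0}\rho(1,h,0)=\sqrt{1-\delta^2+\lambda^2}.$$

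*Proof* Lemma 2.2 gives the upper bound at $h=\mu/L^2$. For the lower bound, Example 4.1 lets us assume $h<2\mu/L^2$, so that $h\mu<1$. Put $q:=q(h)$ and $\beta:=\sqrt{q^2+\lambda^2}$, and note that $\beta\ge\sqrt{1-\delta^2+\lambda^2}$. First suppose that
$$(1-h\mu)\beta\le q^2.\tag{26}$$

Regard $\mathbb C^2$ as a real Hilbert space. By (26), there is $\zeta\in\mathbb C$ with $|\zeta|=\beta$ and $q^2\operatorname{Re}\zeta=(1-h\mu)\beta^2$. Put
$$e:=(q,\lambda)/\beta,\qquad v:=\big(e-(\zeta q/\beta,0)\big)/h.$$
Then $\|e\|=1$, $\langle v,e\rangle=\mu$ and $\|v\|=L$. Hence $e':=-i(v-\mu e)/\nu$ is a unit vector whose complex inner product with $e$ is real. There is therefore a Hermitian unitary matrix $U$ with $Ue=e'$, namely the identity or a Householder reflection. Define
$$\mathcal F:=\mu I+i\nu U,\qquad K(x):=\{z\in\mathbb C^2:z_2=(\zeta\lambda/\beta)\,e^*x\}.$$
This problem belongs to $\mathcal Q(\mu,L,\lambda)$, and $\mathcal Fe=v$. For the stepsize $h$, the complex-linear map $T$ satisfies $Te=\zeta e$. Thus $\rho(1,h,0)\ge\beta$.

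For $h\ge\mu/L^2$ we have $1-h\mu\le q^2$, so (26) holds on $[\mu/L^2,\gamma_+]$. At $h=\gamma_+$ we get $|\zeta|=1$, which proves the first claim. For $\gamma_+<h<2\mu/L^2$, use the same construction with $\sqrt{1-q^2}<\lambda$ in place of $\lambda$. This gives $\rho(1,h,0)\ge1$.

It remains to treat $h<\mu/L^2$ for which (26) fails. By continuity, (26) is an equality at some $h_1\in\,]h,\mu/L^2]$. With $q_1,\beta_1$ denoting the values at $h_1$,
$$h_1\mu-(1-\beta_1)=\lambda^2/\beta_1,\qquad h_1\nu=q_1\lambda/\beta_1.$$
Hence $1-\beta_1$ solves (18) for $\gamma=h_1$. Example 4.2 and the monotonicity of $\sigma_*$ give
$$\rho(1,h,0)\ge1-\sigma_*(h)\ge1-\sigma_*(h_1)=\beta_1.\qquad\square$$

Finally, although Theorem 3.1 allows variable relaxations, it does not extend to variable stepsizes, even for a planar VI.

**Proposition 4.2** *Let $\mathcal F(x)=(x_1-8x_2,\,8x_1+x_2)$ and $K(x)\equiv\mathbb R\times[-6,6]$. Let $\theta_k=0$ and $x^1=(7,1)$. For every sequence $\{\alpha_k\}\subset\,]0,1]$, there are stepsizes $\gamma_k\in\{1/65,100\}$ for which the iterates stay bounded away from the solution.*

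*Proof* Here $\mu=1$ and $L^2=65$, and all iterates lie in $K$. Put
$$\ell_1(x):=\frac{3x_1-5x_2}{16},\qquad\ell_2(x):=\frac{x_1+9x_2}{16},\qquad\|x\|_\diamond:=\max\{|\ell_1(x)|,|\ell_2(x)|\}.$$
The unit ball of this norm has vertices $\pm(7,1)$ and $\pm(2,-2)$. Given $x\in K$ with $\|x\|_\diamond\ge1$, we choose the stepsize so that $\|x+\alpha r(x)\|_\diamond\ge1$ for all $\alpha\in\,]0,1]$. By the symmetry $x\mapsto-x$, three cases suffice.

*Case 1: $\|x\|_\diamond>2$.* Take $\gamma=1/65$. Then $\|r(x)\|\le\|x\|/\sqrt{65}$, and
$$\|r(x)\|_\diamond\le\frac{\sqrt{82}}{16}\sqrt{\frac{50}{65}}\,\|x\|_\diamond\le\frac12\|x\|_\diamond.$$

*Case 2: $\ell_1(x)=\|x\|_\diamond\in[1,2]$.* Take $\gamma=1/65$. Since $|x_2|\le4$ and $|\mathcal F_2(x)|\le114$, we have $r(x)=-\mathcal F(x)/65$. The linear function $\ell_1(-\mathcal F(\cdot))$ is positive at $(7,1)$ and $(2,-2)$. Hence $\ell_1(r(x))>0$.

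*Case 3: $\ell_2(x)=\|x\|_\diamond\in[1,2]$.* Take $\gamma=100$. Checking the vertices $(7,1)$ and $(-2,2)$ gives $-\mathcal F_1(x)\ge1$. Hence $r_1(x)\ge100$. Since also $r_2(x)\ge-10$, we get $\ell_2(r(x))>0$. □

**Remark 4.1** In this example, take $\gamma=100$ and $x=(4,1)$. Then $r(x)=(400,-7)$ and $\langle r(x),x\rangle>0$. The relaxed step therefore moves away from the solution for every $\alpha>0$. Nevertheless, with this fixed stepsize and no inertia, Theorem 3.1 gives linear convergence for every constant $\alpha<1/3250$.

## 5 Conclusions

For strongly monotone, Lipschitz continuous QVIs with $\lambda<\mu/L$, under-relaxation makes every fixed stepsize $\gamma\ge\mu/L^2$ admissible. This gives a theoretical counterpart to the robustness observed in [6]. Without inertia and for large $\gamma$, the required relaxation is asymptotically the same as for an unconstrained equation.

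Two quantities remain undetermined. For $\lambda>0$, we have found the critical relaxation only asymptotically in $\gamma$. When $\sigma_*>\frac12$, the upper and lower bounds of Theorem 3.2 do not coincide.
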